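\documentclass[a4paper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\bm}{\boldsymbol}
\newcommand{\E}[1]{\mathcal{E}\left\{#1\right\}}
\newcommand{\Tr}[1]{\mathrm{Tr}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\C}{\bm{C}}
\newcommand{\D}{\bm{D}}
\newcommand{\F}{\bm{F}}
\newcommand{\G}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\I}{\bm{I}}
\newcommand{\N}{\bm{N}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mS}{\bm{S}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\z}{\bm{z}}
\newcommand{\one}{\bm{1}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\vrho}{\bm{\rho}}
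\newcommand{\vgamma}{\bm{\gamma}}
\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\iSigma}{\bm{\Sigma}^{-1}}
\newcommand{\mLambda}{\bm{\Lambda}}
\newcommand{\mGamma}{\bm{\Gamma}}

\begin{document}
\title{On the Fisher information matrix for left-spherical distributions and its exact range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Slepian-Bangs formula for the Fisher information matrix (FIM) of elliptically contoured data is available when the snapshots are independent or share one modular variate. We extend it to left-spherical matrix distributions, real or complex, whose density generator is a function of a whole Gram matrix. This covers all four matrix-variate classes of Fang and Zhang, under a regularity condition that is necessary and sufficient. We then find exactly which values the coefficients of the formula can take in each class. In particular, $T\ge M-1$ left-spherical complex snapshots of dimension $M$ always carry more information on the shape of the scatter matrix than $M/3$ independent Gaussian snapshots, and the constant $M/3$ is optimal however large $T$ is. Finally, we show that an extension of Tyler's estimator asymptotically attains the resulting worst-case Cram\'er-Rao bound, uniformly over the class. The Gaussian and matrix Student distributions serve as examples.
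\end{abstract}

\section{Introduction}
Computing a Cram\'er-Rao bound (CRB) amounts to computing a Fisher information matrix (FIM), so that a formula valid for a whole family of distributions saves a separate calculation for each of them. Let $\X$ be an $M\times T$ matrix of snapshots whose $M\times T$ mean $\vmu$ and $M\times M$ scatter matrix $\mSigma$ depend on a real vector $\vtheta$. Write $\vmu_j$ and $\mSigma_j$ for their derivatives with respect to $\theta_j$. For complex elliptically contoured (EC) data, Besson and Abramovich \cite{Besson13} proved that
\begin{equation}\label{known}
\F(j,k)=2c_0\,\mathrm{Re}\,\Tr{\vmu_j^H\iSigma\vmu_k}+c_1\Tr{\iSigma\mSigma_j\iSigma\mSigma_k}+c_2\Tr{\iSigma\mSigma_j}\Tr{\iSigma\mSigma_k}
\end{equation}
with explicit coefficients, in two situations: the snapshots are independent with a common generator, or $\mathrm{vec}(\X)$ is a single EC vector. The Gaussian formula of Slepian and Bangs \cite{Slepian54,Bangs71} is the case $(c_0,c_1,c_2)=(1,T,0)$.

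The result of \cite{Besson13}, see also \cite{Greco13}, has been carried over to non-circular data \cite{Abeida19}, misspecified models \cite{Mennad18}, parameterized or unknown generators \cite{Abeida23,Fortunati19,Fortunati25} and stationary compound-Gaussian processes \cite{Delmas26b}. For an EC vector, the infimum of the scatter coefficients, hence the largest CRB, is given in \cite{Delmas26a}. In all these works the generator is a function of one scalar. This leaves out such basic models as the matrix Student distribution, snapshots with dependent textures, or Gaussian clutter with a random temporal covariance.

In this paper we assume only that the distribution of the whitened data matrix is invariant under a common rotation of all the snapshots. We obtain the FIM for this class in \eqref{FIM}--\eqref{FIM_B}. The main result is the exact range of its coefficients, \eqref{range_LS}--\eqref{range_VS}. It shows that the information on the shape of $\mSigma$ need not grow with $T$, but cannot fall below an explicit positive constant. We prove in \eqref{minimax} that this constant also determines the asymptotic minimax risk. To our knowledge, these results are new for generators with a matrix argument.

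\section{A brief review of matrix-variate EC distributions}
Real data ($\beta=1$) and complex data ($\beta=2$) are treated together; in the real case, ``unitary'' and ``Hermitian'' mean orthogonal and symmetric. Non-circular EC data are covered through their real representation. We assume $M\ge2$ and set
\[
r=\min(M,T),\qquad \nu=(M-1)(M+2/\beta).
\]
Norms and gradients refer to $\ip{\A}{\B}=\mathrm{Re}\,\Tr{\A^H\B}$. The traceless part of a square matrix $\A$ is denoted by $\A^\circ$. Traceless Hermitian $M\times M$ matrices form a real space of dimension $\beta\nu/2$.

The model is
\begin{equation}\label{model}
\X\overset{d}{=}\vmu+\mSigma^{1/2}\Z\B,
\end{equation}
where $\Z$ has a density $f$, $\mSigma$ is positive definite and $\B$ is an invertible $T\times T$ matrix. The matrices $\vmu,\mSigma,\B$ are differentiable functions of $\vtheta$. The four classes of Fang and Zhang \cite{Fang90} are
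\begin{enumerate}
\item the left-spherical (LS) distributions, $f(\Z)=g(\Z^H\Z)$, that is, $f(\U\Z)=f(\Z)$ for every unitary $\U$;
\item the spherical distributions, $f(\U\Z\V)=f(\Z)$ for all unitary $\U$ and $\V$;
\item the multivariate spherical (MS) distributions, $f(\Z)=g(\|\z_1\|^2,\ldots,\|\z_T\|^2)$, where $\z_t$ is the $t$-th column of $\Z$;
\item the vector spherical (VS) distributions, $f(\Z)=g(\|\Z\|^2)$.
\end{enumerate}
The first class contains the other three, and all four coincide when $T=1$. Reference \cite{Besson13} treats the fourth class and the members of the third with independent and identically distributed (i.i.d.) columns.

We need some standard facts about a uniformly distributed unitary $M\times M$ matrix $\U$. Its real coordinates are uncorrelated with variance $1/(\beta M)$, so that
\begin{equation}\label{haar1}
\E{\ip{\U}{\A}\ip{\U}{\A'}}=\ip{\A}{\A'}/(\beta M).
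\end{equation}
Conjugation acts irreducibly on traceless Hermitian matrices. For such matrices $\A,\mH,\mH'$, this gives (compare \cite{Tyler82})
\begin{equation}\label{haar2}
\E{\U\A\U^H}=\bm 0,\qquad
\E{\ip{\U\A\U^H}{\mH}\ip{\U\A\U^H}{\mH'}}=\frac{2\|\A\|^2}{\beta\nu}\ip{\mH}{\mH'}.
\end{equation}

We also need the Jacobian of the singular value decomposition \cite{Edelman05}. Almost every $\Z$ can be written as $\sum_{i=1}^r e^{\zeta_i/2}\vu_i\vv_i^H$, with orthonormal frames $(\vu_i)$, $(\vv_i)$ and $\vzeta$ in the cone $\mathcal C=\{\zeta_1>\cdots>\zeta_r\}$. Lebesgue measure is the image of the product of the uniform distributions of the frames and of $\omega(\vzeta)d\vzeta$, where $\omega\propto\prod_i e^{\beta(|M-T|+1)\zeta_i/2}\prod_{i<j}(e^{\zeta_i}-e^{\zeta_j})^\beta$. Equivalently,
\begin{equation}\label{jacobian}
\omega(\vzeta)\propto\exp\Big\{\frac\beta2\sum_{i=1}^r w_i\zeta_i\Big\}\prod_{i<j}\big(1-e^{\zeta_j-\zeta_i}\big)^\beta,\qquad w_i=M+T+1-2i.
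\end{equation}
With $\one=(1,\ldots,1)^T$ and $\rho_i=r+1-2i$, one has
\begin{equation}\label{rho}
\bm w=\frac{MT}{r}\one+\vrho,\qquad \ip{\vrho}{\one}=0,\qquad \|\vrho\|^2=\frac{r(r^2-1)}{3}.
\end{equation}

\section{The FIM for LS distributions}\label{sec:fim}
Let $f$ be LS and $\psi=\sqrt f$. When $\psi$ has a weak gradient, which then vanishes almost everywhere on $\{\psi=0\}$, define
\begin{equation}\label{YG}
\Y=-\frac{2}{\beta}\frac{\nabla\psi(\Z)}{\psi(\Z)},\qquad \G=\Y\Z^H,\qquad \mGamma=\Z^H\Y-M\I_T.
\end{equation}
We call $f$ \emph{regular} if this gradient exists and $\E{\|\Y\|^2+\|\G\|^2}<\infty$. When $\B$ depends on $\vtheta$, we also require $\E{\|\mGamma\|^2}<\infty$. The density need not be positive or continuous, and no moment of $\Z$ is assumed. Sobolev conditions of this type were used for EC vectors in \cite{Hallin06}.

Replacing $\Z$ by $\U\Z$ changes $(\Y,\G,\mGamma)$ into $(\U\Y,\U\G\U^H,\mGamma)$. Moreover, differentiating $\psi(e^{t\A}\Z)=\psi(\Z)$ shows that $\ip{\G}{\A}=0$ for every skew-Hermitian $\A$. Hence $\G$ is Hermitian.

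We begin by checking that the FIM exists, in the sense that the square root of the likelihood is differentiable in $L^2$. Consider the vector fields
\[
v(\Z)=\D+\A\Z+\Z\N,\qquad \mathrm{div}\,v=\beta\,\mathrm{Re}\left[T\,\Tr{\A}+M\,\Tr{\N}\right],
\]
with $\N=\bm0$ if $\B$ is known. Transport of densities by the flow of $v$ acts on their square roots as a strongly continuous group $\pi_v(t)$ of isometries of $L^2$. Testing against smooth compactly supported functions shows that $t\mapsto\pi_v(t)\psi$ is differentiable if and only if the distribution
\[
L_v\psi=\ip{\nabla\psi}{v}+\tfrac12(\mathrm{div}\,v)\psi
\]
belongs to $L^2$, in which case $\pi_v(t)\psi-\psi=-\int_0^t\pi_v(s)L_v\psi\,ds$. For regular $f$ this holds for all the fields above.

These fields form the Lie algebra of the group of affine maps occurring in \eqref{model}. A map of this group near the identity is a product of the flows of a basis $v_1,\ldots,v_q$, at times $t_1,\ldots,t_q$ that depend smoothly on the map. By telescoping the product and using strong continuity, its action on $\psi$ equals $\psi-\sum_i t_iL_{v_i}\psi+o(\sum_i|t_i|)$. Thus every model \eqref{model} is differentiable in $L^2$ when $f$ is regular.

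Conversely, suppose that the model with unstructured $\vmu$ and $\mSigma$ is differentiable in $L^2$. Constant fields give $\nabla\psi\in L^2$, and the fields $\A\Z$ with $\A$ Hermitian give $\E{\|\G\|^2}<\infty$. An unstructured $\B$ gives $\E{\|\mGamma\|^2}<\infty$ in the same way. Regularity is therefore necessary as well.

The score associated with $v$ is
\begin{equation}\label{score_v}
s_v=-2L_v\psi/\psi=\beta\ip{\Y}{v(\Z)}-\mathrm{div}\,v.
\end{equation}
Since $\pi_v(t)\psi$ has constant norm, $\E{s_v}=0$. In particular $\E{\Tr{\G}}=MT$. Note also that if $s_v=0$ almost surely, then the distribution of $\Z$ is invariant under the flow of $v$. This is impossible for a translation or for a non-trivial rescaling of the columns.

We now compute the FIM at a point $\vtheta_0$, where the scatter matrix is $\mSigma_0$. Since $f$ is LS, the factor $\mSigma^{1/2}$ in \eqref{model} may be replaced by $\mSigma_0^{1/2}(\mSigma_0^{-1/2}\mSigma\mSigma_0^{-1/2})^{1/2}$. After whitening at $\vtheta_0$, the parameter $\theta_j$ then corresponds to the field $\D_j+\frac12\mH_j\Z+\Z\N_j$, where, dropping the index $0$,
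\[
\D_j=\mSigma^{-1/2}\vmu_j\B^{-1},\qquad \mH_j=\mSigma^{-1/2}\mSigma_j\mSigma^{-1/2},\qquad \N_j=\frac{\partial\B}{\partial\theta_j}\B^{-1}.
\]
Put $h_j=\Tr{\mH_j}/M$. As $\Tr{\mGamma}=\Tr{\G}-MT$, equation \eqref{score_v} becomes
\begin{equation}\label{score}
s_j=\beta\ip{\Y}{\D_j}+\frac\beta2\ip{\G^\circ}{\mH_j^\circ}+\beta\ip{\mGamma}{\N_j+\tfrac12h_j\I_T}.
\end{equation}
To evaluate $\E{s_js_k}$, replace $\Z$ by $\U\Z$, with $\U$ uniform and independent of $\Z$, and average over $\U$ first. The first term of \eqref{score} is odd in $\U$ and the other two are even. The second has zero mean by \eqref{haar2}, and the third does not depend on $\U$. All cross products therefore vanish. Since $\ip{\U\Y}{\D_j}=\ip{\U}{\D_j\Y^H}$, equation \eqref{haar1} gives
\[
\E{\ip{\Y}{\D_j}\ip{\Y}{\D_k}}=\frac{1}{\beta M}\mathrm{Re}\,\Tr{\D_j^H\D_k\E{\Y^H\Y}},
\]
while \eqref{haar2} gives
\[
\E{\ip{\G^\circ}{\mH_j^\circ}\ip{\G^\circ}{\mH_k^\circ}}=\frac{2\E{\|\G^\circ\|^2}}{\beta\nu}\Tr{\mH_j^\circ\mH_k^\circ}.
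\]
Introduce the location, shape and scale coefficients
\begin{equation}\label{coeff}
\mLambda=\frac{\E{\Y^H\Y}}{M},\qquad \alpha=\frac{\E{\|\G^\circ\|^2}}{\nu},\qquad J=\E{(\Tr{\G}-MT)^2}.
\end{equation}
We have proved \textbf{the Slepian-Bangs formula for LS distributions}. For every regular LS density and $\B=\I_T$,
\begin{align}\label{FIM}
\F(j,k)&=\beta\,\mathrm{Re}\,\Tr{\vmu_j^H\iSigma\vmu_k\mLambda}\nonumber\\
&+\frac{\beta\alpha}{2}\Big[\Tr{\iSigma\mSigma_j\iSigma\mSigma_k}-\frac1M\Tr{\iSigma\mSigma_j}\Tr{\iSigma\mSigma_k}\Big]\nonumber\\
&+\frac{\beta^2J}{4M^2}\Tr{\iSigma\mSigma_j}\Tr{\iSigma\mSigma_k},
\end{align}
and for a general $\B(\vtheta)$,
\begin{align}\label{FIM_B}
\F(j,k)&=\beta\,\mathrm{Re}\,\Tr{\D_j^H\D_k\mLambda}+\frac{\beta\alpha}{2}\Tr{\mH_j^\circ\mH_k^\circ}\nonumber\\
&+\beta^2\E{\ip{\mGamma}{\N_j+\tfrac12h_j\I_T}\ip{\mGamma}{\N_k+\tfrac12h_k\I_T}}.
\end{align}

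Although $g$ is a function of a $T\times T$ matrix, two scalars still account for all the information on $\mSigma$. The remark following \eqref{score_v} shows that $\mLambda$ is positive definite and $J>0$.

The same calculation settles the case where $g$ is completely unknown. The score of a path of LS densities is a centered function of $\Z^H\Z$. Such scores are dense among the centered square-integrable functions of $\Z^H\Z$: take the paths $f(1+t\varphi)$, with $\varphi$ smooth, invariant, centered and constant outside a compact set. The first two terms of \eqref{score} are orthogonal to this space and the third belongs to it. The semiparametric efficient FIM is thus obtained by \emph{deleting the last line} of \eqref{FIM} or \eqref{FIM_B}, which extends the formula of \cite{Fortunati19}.

Let us turn to examples. For the Gaussian density $f\propto\exp\{-\beta\|\Z\|^2/2\}$, one has $\Y=\Z$, and $\ip{\G}{\mH}$ has variance $2T\|\mH\|^2/\beta$ for Hermitian $\mH$. Hence $\mLambda=\I_T$, $\alpha=T$ and $J=2MT/\beta$, and \eqref{FIM} is the classical formula. In general, $\alpha$ can thus be read as the number of independent Gaussian snapshots that carry as much information on the shape $\mSigma/|\mSigma|^{1/M}$ as $\X$ does.

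For an MS density, the columns of $\Y$ are $\xi_t\z_t/\|\z_t\|^2$, where each $\xi_t$ is a real function of the norms of the columns. Given these norms, the directions $\z_t/\|\z_t\|$ are independent and uniform. Hence $\mLambda$ is diagonal and $\E{\|\G^\circ\|^2}=(1-1/M)\sum_t\E{\xi_t^2}$. Applying \eqref{score_v} to the rescaling of one column gives $\E{\xi_t}=M$. With $\bm\Xi$ the covariance matrix of $(\xi_1,\ldots,\xi_T)$, it follows that
\begin{equation}\label{MS}
\mLambda(t,t)=\frac{\E{\xi_t^2/\|\z_t\|^2}}{M},\qquad \alpha=\frac{TM^2+\Tr{\bm\Xi}}{M(M+2/\beta)},\qquad J=\one^T\bm\Xi\one.
\end{equation}
For a VS density, $\Y=\xi\Z/\|\Z\|^2$ with $\xi=\Tr{\G}$ a function of $\|\Z\|$. The Gaussian case, where $\E{\|\Z\|^4}=MT(MT+2/\beta)$, provides the required moment of the direction $\Z/\|\Z\|$, and
\begin{equation}\label{VS}
\mLambda=\frac{\E{\xi^2/\|\Z\|^2}}{MT}\I_T,\qquad \alpha=\frac{\E{\xi^2}}{M(MT+2/\beta)},\qquad J=\E{\xi^2}-M^2T^2.
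\end{equation}
For $\beta=2$, the two formulas of \cite{Besson13} are \eqref{VS} and the i.i.d.\ case of \eqref{MS}, with $\xi=-\mathcal Qg'(\mathcal Q)/g(\mathcal Q)$ and $\mathcal Q$ the relevant squared norm.

Consider finally the complex matrix Student density
\[
f(\Z)\propto|\I_M+\Z\Z^H|^{-a},\qquad a>M+T-1,
\]
which is spherical, but neither MS nor VS when $T\ge2$. Here $\Y=a(\I_M+\Z\Z^H)^{-1}\Z$ and $\G$ are bounded. For Hermitian $\mH,\mH'$, equation \eqref{haar2} gives
\[
\E{\Tr{\mH\G}\Tr{\mH'\G}}=\alpha\Tr{\mH\mH'}+b\,\Tr{\mH}\Tr{\mH'},\qquad b=T^2+\frac{J}{M^2}-\frac\alpha M,
\]
or equivalently $\E{\G\mH\G}=b\mH+\alpha\Tr{\mH}\I_M$. The derivative of $\G$ along the field $\mH\Z/2$ is $(\mH\G+\G\mH)/2-\G\mH\G/a$. Differentiating $\E{\G}$ along the flow of this field therefore yields
\[
\E{\Tr{\mH(\G-T\I_M)}\G}=T\mH-a^{-1}\E{\G\mH\G}.
\]
Consequently $\alpha=T-b/a$ and $b=T^2-\alpha/a$. Taking $\mH=\I_M$ also gives $aJ=\E{\Tr{a\G-\G^2}}=\E{\|\Y\|^2}$. Since $\mLambda$ is proportional to $\I_T$ for any spherical density, we get
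\begin{equation}\label{student}
\mLambda=\frac{a(a-M)(a-T)}{a^2-1}\I_T,\quad \alpha=\frac{aT(a-T)}{a^2-1},\quad J=\frac{MT(a-M)(a-T)}{a^2-1}.
\end{equation}
For $T=1$ and $a=d+M$, this is the Student example of \cite{Besson13} once $\Z$ is multiplied by $\sqrt d$. If $T\to\infty$ with $a-T$ fixed, $\alpha$ tends to the finite limit $a-T$. This raises the question of how small $\alpha$ can be.

\section{The range of the FIM}\label{sec:range}
We assume $T\ge2$, so that $r\ge2$, and first derive an inequality between $\alpha$ and $J$. The argument is an integration by parts against the exponentially growing volume \eqref{jacobian}. This idea is classical in spectral geometry \cite{McKean70}. Indeed, up to normalization, $\|\vrho\|^2$ is the bottom of the spectrum of the Laplacian on positive definite $r\times r$ matrices \cite{Helgason84}.

Let $f$ be regular and LS, and put $\gamma_i=\vu_i^H\G\vu_i$ for $i\le r$. As $\G=\G^H=\Z\Y^H$, its range lies in the span of the $\vu_i$. Hence $\Tr{\G}=\ip{\one}{\vgamma}$ and, by \eqref{rho},
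\begin{equation}\label{bessel}
\|\G\|^2\ge\|\vgamma\|^2\ge\frac{(\Tr{\G})^2}{r}+\frac{\ip{\vrho}{\vgamma}^2}{\|\vrho\|^2}.
\end{equation}
The density of $\vzeta$ is $p=\omega\bar f$, where $\bar f$ is the average of $f$ over the frames. The function $f=\psi^2$ has the integrable weak gradient $-\beta f\Y$, and $\partial\Z/\partial\zeta_i=\vu_i\vu_i^H\Z/2$. Therefore $\partial f/\partial\zeta_i=-\beta f\gamma_i/2$. By \eqref{jacobian}, the weak derivative of $p$ on $\mathcal C$ in the direction $\vrho$ satisfies
\begin{equation}\label{dp}
\frac2\beta\,\partial_{\vrho}p=\Big[\|\vrho\|^2+\Delta-\E{\ip{\vrho}{\vgamma}\mid\vzeta}\Big]p,\qquad
\Delta=\sum_{i<j}\frac{4(j-i)}{e^{\zeta_i-\zeta_j}-1}>0.
\end{equation}
Each line parallel to $\vrho$ meets $\mathcal C$ in a half-line, unbounded in the direction of $\vrho$. On almost every such half-line, $p$ is locally absolutely continuous, non-negative and integrable, so it tends to zero along some sequence going to infinity. Integrate \eqref{dp} from an interior point up to the points of this sequence. The limit of the left-hand side is non-positive. Now let the interior point tend to the origin of the half-line, and integrate over the lines. Monotone convergence applies to the term in $\Delta$, and the other terms are integrable. We obtain
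\[
\E{\ip{\vrho}{\vgamma}}\ge\|\vrho\|^2+\E{\Delta}.
\]
Since $\|\G^\circ\|^2=\|\G\|^2-(\Tr{\G})^2/M$, inequality \eqref{bessel} and Jensen's inequality imply
\begin{equation}\label{lower}
\nu\alpha\ge\Big(\frac1r-\frac1M\Big)(M^2T^2+J)+\frac{(\|\vrho\|^2+\E{\Delta})^2}{\|\vrho\|^2},
\end{equation}
where the last term is strictly larger than $\|\vrho\|^2$.

Next we show that there is no other constraint. Write $\vzeta=\bar\zeta\one+\vzeta^\perp$ with $\vzeta^\perp\perp\one$. Fix non-zero smooth functions $\chi_1$ and $\chi_2$, compactly supported in $\mathbb R$ and in $\mathcal C\cap\one^\perp$ respectively. For $L_1,L_2>0$, let
\[
p(\vzeta)\propto\chi_1^2(\bar\zeta/L_1)\,\chi_2^2(\vzeta^\perp/L_2),\qquad f(\Z)=p(\vzeta)/\omega(\vzeta).
\]
Then $f$ is spherical and $\sqrt f$ is smooth with compact support, so $f$ is regular. Moreover $\G=\sum_i\gamma_i\vu_i\vu_i^H$, with $\vgamma=(2/\beta)\nabla\log(\omega/p)$. Splitting $\vgamma$ along $\one$ and $\one^\perp$ gives
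\[
\Tr{\G}=MT-\frac{4}{\beta L_1}\frac{\chi_1'}{\chi_1}\Big(\frac{\bar\zeta}{L_1}\Big),\qquad
\vgamma^\perp=\vrho+\bm e(\vzeta^\perp)-\frac{4}{\beta L_2}\frac{\nabla\chi_2}{\chi_2}\Big(\frac{\vzeta^\perp}{L_2}\Big),
\]
where $\bm e=2\nabla\sum_{i<j}\log(1-e^{\zeta_j-\zeta_i})$. Thus $J$ is a positive constant times $L_1^{-2}$, and takes every positive value. Also
\[
\nu\alpha=\Big(\frac1r-\frac1M\Big)(M^2T^2+J)+R,\qquad R=\E{\|\vgamma^\perp\|^2},
\]
where $R$ is a continuous function of $L_2$ alone. On the support of $p$, all differences $\zeta_i-\zeta_j$, $i<j$, lie between two fixed positive multiples of $L_2$. As $L_2\to\infty$, $\bm e$ therefore tends uniformly to zero and $R\to\|\vrho\|^2$. As $L_2\to0$, $\E{\Delta}\to\infty$, and so $R\to\infty$ by \eqref{lower}. Hence $R$ takes every value above $\|\vrho\|^2$.

For these densities $\mLambda$ is a positive multiple of $\I_T$. Replacing $\Z$ by $\Z\C$, with $\C$ invertible, preserves the LS property and turns $\Y$ into $\Y\C^{-H}$. It leaves $\G$, $\alpha$ and $J$ unchanged and turns $\mLambda$ into $\C^{-1}\mLambda\C^{-H}$, which is an arbitrary positive definite matrix. A scalar $\C$ also preserves sphericity.

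The two remaining classes are simpler. In \eqref{MS}, $\bm\Xi$ is positive definite by the remark following \eqref{score_v}. Every positive definite $\bm\Xi$ occurs: take $(\log\|\z_t\|^2)_t$ Gaussian with density $p$ and covariance $4\beta^{-2}\bm\Xi^{-1}$, so that $(\xi_t)_t=M\one-(2/\beta)\nabla\log p$. The pair $(J,\Tr{\bm\Xi})$ is thus subject only to $0<J<T\,\Tr{\bm\Xi}$, and the diagonal of $\mLambda$ is adjusted by rescaling the columns. Likewise, a log-normal $\|\Z\|^2$ gives every $J>0$ and every positive scalar $\mLambda$ in \eqref{VS}.

Altogether, we have found \textbf{the exact range of the coefficients}. For $T\ge2$, a triple $(\mLambda,\alpha,J)$ comes from a regular LS density if and only if $\mLambda$ is positive definite, $J>0$ and
\begin{equation}\label{range_LS}
\nu\alpha>\frac{r(r^2-1)}{3}+\Big(\frac1r-\frac1M\Big)(M^2T^2+J).
\end{equation}
For spherical densities the conditions are the same, with $\mLambda$ proportional to $\I_T$. For MS and VS densities, they are $\mLambda$ positive definite, $J>0$ and, respectively,
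\begin{align}
\mLambda\text{ diagonal},&\qquad \alpha>\frac{TM^2+J/T}{M(M+2/\beta)},\label{range_MS}\\
\mLambda\propto\I_T,&\qquad \alpha=\frac{M^2T^2+J}{M(MT+2/\beta)}.\label{range_VS}
\end{align}
The last line also holds for $T=1$.

Letting $J\to0$, we see that for every $T\ge1$ the infimum of $\alpha$ over the LS class, which is not attained, is
\begin{equation}\label{alphastar}
\alpha_*=\frac\kappa\nu,\qquad \kappa=\|\bm w\|^2-MT^2=\frac{r(r^2-1)}{3}+Mr(M-r).
\end{equation}
This gives \textbf{the largest CRB} for an arbitrary structure of the scatter matrix. Suppose that $\vmu$ and $\B$ are known and that the matrix $\bm Q$ with entries $\Tr{\mH_j^\circ\mH_k^\circ}$ is invertible. Then
\begin{equation}\label{worst}
\F^{-1}\prec\frac{2}{\beta\alpha_*}\bm Q^{-1}
\end{equation}
for every regular LS density, and the right-hand side is the limit of $\F^{-1}$ along a sequence of such densities.

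For $T=1$, $\alpha_*=M/(M+2/\beta)$ is the known constant for EC vectors \cite{Delmas26a}. In the MS and VS classes, the infimum of $\alpha$ grows linearly with $T$. In the LS class it stops growing at $T=M-1$:
\[
\alpha_*=\frac M3\quad(\beta=2),\qquad \alpha_*=\frac{M(M+1)}{3(M+2)}\quad(\beta=1),\qquad\text{for all }T\ge M-1.
\]
This loss is not due to correlation or to infinite moments. The spherical densities constructed above have compact support and, after scaling, the same covariance as white Gaussian noise.

\section{An estimator that attains the largest CRB}
Tyler's estimator minimizes the largest asymptotic variance over EC vectors \cite{Tyler87}. We now show that \eqref{worst} is also attained for LS matrices. The mean is known and set to zero, $\mSigma$ is unstructured with $|\mSigma|=1$, and $M$ and $T\ge1$ are fixed. We observe $K$ blocks $\X_k=\mSigma^{1/2}\Z_k$, where the $\Z_k$ are independent with LS densities. These densities are unknown, may vary with $k$ and need not be regular. Errors are measured by $\dist(\V,\mSigma)=\|\log(\mSigma^{-1/2}\V\mSigma^{-1/2})\|$.

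With $\lambda_1\ge\lambda_2\ge\cdots$ denoting ordered eigenvalues, let $\hat\mSigma$ be a measurable choice of minimizer of
\begin{equation}\label{objective}
\ell(\V)=\frac1K\sum_{k=1}^K\sum_{i=1}^r(M+T+1-2i)\log\lambda_i(\X_k^H\V^{-1}\X_k)
\end{equation}
over positive definite $\V$ with $|\V|=1$, and let $\hat\mSigma=\I_M$ if there is none. For $T=1$ this is Tyler's estimator. Equal weights would give the Grassmannian estimator studied in \cite{Ciobotaru18}, which uses only the column space of $\X_k$ and so is uninformative for $T\ge M$. The weights in \eqref{objective} are the $w_i$ of \eqref{jacobian}. Their reciprocals appear in the minimax covariance estimator of James and Stein \cite{James61}, and weighted sums of ordered log-eigenvalues are familiar as Finsler distances on symmetric spaces \cite{Kapovich18}. As is usual for scatter estimators \cite{Wiesel12}, we argue along geodesics.

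Write $\V=\mSigma^{1/2}e^{t\mH}\mSigma^{1/2}$, with $\mH$ traceless Hermitian, $\|\mH\|=1$ and $t=\dist(\V,\mSigma)$. One block contributes
\[
m(t)=\sum_{i=1}^r w_i\log\lambda_i(t),\qquad \lambda_i(t)=\lambda_i(\Z^He^{-t\mH}\Z),
\]
and almost surely $\lambda_1(0)>\cdots>\lambda_r(0)>0$. The function $m$ is finite and convex on $\mathbb R$. Indeed, with $w_{r+1}=0$, it equals $\sum_i(w_i-w_{i+1})\log(\lambda_1\cdots\lambda_i)$, where $w_i-w_{i+1}\ge1$. The product $\lambda_1\cdots\lambda_i$ is the maximum of $|\C^H\Z^He^{-t\mH}\Z\C|$ over $\C^H\C=\I_i$. By the Cauchy-Binet formula, each of these determinants is a non-negative combination of exponentials of $t$, hence log-convex.

We need a lower bound on the curvature of $m$ that does not depend on how close the singular values of $\Z$ are to each other. Let $\mP_i(t)$ be the spectral projector of $\W=e^{-t\mH/2}\Z\Z^He^{-t\mH/2}$ for the eigenvalue $\lambda_i(t)$. If $r<M$, we include the index $r+1$, with $\lambda_{r+1}=0$ and $\mP_{r+1}$ the projector on the kernel. Put
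\[
\mS=\sum_iw_i\mP_i,\qquad a_{ij}=\|\mP_i\mH\mP_j\|,\qquad c_{ij}=\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j},
\]
so that $c_{ij}\ge1$ for $i<j$. Since $\W'=-(\mH\W+\W\mH)/2$, first-order perturbation theory gives, as long as the $\lambda_i$ are distinct,
\[
(\log\lambda_i)'=-\ip{\mP_i}{\mH}\quad(i\le r),\qquad \mP_i'=-\frac12\sum_{j\ne i}c_{ij}(\mP_i\mH\mP_j+\mP_j\mH\mP_i).
\]
Therefore
\begin{equation}\label{derivs}
m'=-\ip{\mS}{\mH},\qquad m''=\sum_{i<j}(w_i-w_j)c_{ij}a_{ij}^2.
\end{equation}
If moreover all $a_{ij}$, $i<j$, are at least $\eta>0$, then
\begin{equation}\label{speed}
|a_{ij}'|\le\|\mP_i'\|+\|\mP_j'\|\le2\sum_{k<l}c_{kl}a_{kl}\le2m''/\eta.
\end{equation}
In words, the projectors cannot move without a comparable increase of $m'$.

Suppose that $a_{ij}(0)\ge2\eta$ for all $i<j$. Let $[0,\tau)$ be the largest interval on which the $\lambda_i$ remain distinct and $|a_{ij}(t)-a_{ij}(0)|<\eta$ for all $i<j$. On this interval
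\[
m''\ge q:=\sum_{i<j}(w_i-w_j)(a_{ij}(0)-\eta)^2,
\]
and $q\le w_1/2$ because $\sum_{i<j}a_{ij}^2\le1/2$. If $\tau$ is finite, no two eigenvalues can meet at $\tau$. Otherwise, as $\lambda_1,\ldots,\lambda_r$ are positive and locally Lipschitz, we would have $m''\ge\eta^2c_{ij}\ge\mathrm{const}/(\tau-t)$ for some pair. Then $m'$ would be unbounded on $[0,\tau)$, which is impossible for a finite convex function on $\mathbb R$. So some $a_{ij}$ has moved by $\eta$ at time $\tau$, and \eqref{speed} gives $m'(\tau)-m'(0)\ge\eta^2/2$. In either case, by convexity, the right derivative satisfies $m'(t+)-m'(0)\ge\min(qt,\eta^2/2)$ for all $t\ge0$.

To remove the restriction on the $a_{ij}(0)$, let $\chi(s)=\min\{1,\max(s-2,0)\}$ and define
\[
q_\eta(\mH,\Z)=\chi\Big(\min_{i<j}\frac{a_{ij}(0)}{\eta}\Big)\sum_{i<j}(w_i-w_j)(a_{ij}(0)-\eta)^2,\qquad t_0=\frac{\eta^2}{w_1}.
\]
The preceding bound, or convexity alone when $q_\eta=0$, shows that for all $\mH$ and $t\ge0$
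\begin{equation}\label{slope}
m'(t+)\ge-\ip{\mS(0)^\circ}{\mH}+\min(t,t_0)\,q_\eta(\mH,\Z).
\end{equation}

The right-hand side of \eqref{slope} depends on $\Z$ only through the projectors $\mP_i(0)$. Whatever the LS density, these are distributed as the projectors built from the columns $\vu_1,\ldots,\vu_M$ of a uniform unitary matrix. By \eqref{haar2}, $\E{|\vu_i^H\mH\vu_j|^2}=1/\nu$ for $i\ne j$. Setting $w_j=0$ for all $j>r$, we find
\begin{equation}\label{meanq}
\mathcal E\Big\{\sum_{i<j}(w_i-w_j)a_{ij}^2(0)\Big\}=\frac1\nu\sum_{1\le i<j\le M}(w_i-w_j)=\frac1\nu\sum_{i=1}^rw_i(w_i-T)=\alpha_*.
\end{equation}
Each $a_{ij}^2(0)$ is a real-analytic function of the unitary matrix with positive mean. It is unchanged by reversing the sign of a column, so it does not vanish identically on any connected component of the group. It is thus positive almost surely. By monotone convergence, $\E{q_\eta(\mH,\Z)}$ increases to $\alpha_*$ as $\eta\downarrow0$, and by Dini's theorem the convergence is uniform in $\mH$. Given $0<\epsilon<\alpha_*$, fix $\eta$ so that this expectation exceeds $\alpha_*-\epsilon/2$ for all $\mH$.

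Let $\bar\mS$ be the average of the matrices $\mS(0)^\circ$ over the $K$ blocks. These matrices are i.i.d., centered, and have squared norm $\kappa$, whence $\E{\|\bar\mS\|^2}=\kappa/K$. The function $q_\eta$ is bounded and Lipschitz in $\mH$, uniformly in $\Z$. Apply Hoeffding's inequality to $q_\eta$ on a finite net of the unit sphere, and to the coordinates of $\bar\mS$. With probability at least $1-Ce^{-cK}$, where $C,c>0$ depend only on $M,T,\beta,\epsilon$, we then have
\[
\inf_{\|\mH\|=1}\frac1K\sum_{k=1}^Kq_\eta(\mH,\Z_k)\ge\alpha_*-\epsilon,\qquad \|\bar\mS\|<(\alpha_*-\epsilon)t_0.
\]
On this event, \eqref{slope} shows that $\ell$ is strictly increasing along every geodesic from $\mSigma$ beyond the distance $\|\bar\mS\|/(\alpha_*-\epsilon)$. As $\ell$ is continuous, it has a minimizer, and every minimizer lies within this distance. Consequently, for all $\mSigma$ and all LS densities of the blocks,
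\begin{equation}\label{upper}
K\,\E{\min\big(\dist^2(\hat\mSigma,\mSigma),1\big)}\le\frac{\kappa}{(\alpha_*-\epsilon)^2}+CKe^{-cK}.
\end{equation}
Letting $K\to\infty$ and then $\epsilon\to0$, the right-hand side tends to $\kappa/\alpha_*^2=\nu/\alpha_*$.

It remains to see that no estimator does better. Take i.i.d.\ blocks with a fixed regular LS density, and $\mSigma=e^{\A}$ with $\A$ traceless Hermitian. By Section~\ref{sec:fim}, this model is differentiable in quadratic mean at $\A=\bm0$, and its FIM is $\beta\alpha/2$ times the identity of a space of dimension $\beta\nu/2$. For such a model, the local asymptotic minimax theorem \cite[Theorem 8.11]{Vaart98} implies that any estimators $\tilde\A_K$ satisfy, for every $b>0$,
\[
\liminf_{K\to\infty}\ \sup_{\A}\ \E{\min(K\|\tilde\A_K-\A\|^2,b)}\ge\E{\min(\|\bm n\|^2,b)},\qquad \bm n\sim\mathcal N(\bm0,\F^{-1}).
\]
The right-hand side tends to $\Tr{\F^{-1}}=\nu/\alpha$ as $b\to\infty$. Now $\dist(\V,e^{\A})\ge\|\log\V-\A\|$ \cite[Theorem 6.1.4]{Bhatia07}, and $\alpha$ can be taken arbitrarily close to $\alpha_*$ by Section~\ref{sec:range}. Together with \eqref{upper}, this yields \textbf{the asymptotic minimax risk for LS distributions}:
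\begin{equation}\label{minimax}
\lim_{K\to\infty}K\,\inf_{\tilde\mSigma}\ \sup_{\mSigma,f}\ \E{\min\big(\dist^2(\tilde\mSigma,\mSigma),1\big)}=\frac{\nu}{\alpha_*}.
\end{equation}
The infimum is over all estimators and the supremum is over all $\mSigma$ with $|\mSigma|=1$ and all LS densities, common to the blocks or not. The estimator defined by \eqref{objective} attains the limit.

The constant in \eqref{minimax} is the trace of the largest CRB \eqref{worst} in orthonormal coordinates for the shape. For complex data it equals $(M^2-1)(M+1)/M$ when $T=1$, which is the value for Tyler's estimator, and $3(M^2-1)/M$ for every $T\ge M-1$.

\section{Conclusion}
The structure of the Slepian-Bangs formula requires neither independent snapshots nor a scalar generator. It follows from invariance under a common rotation of the snapshots, and the distribution enters through one matrix and two scalars whose joint range we have determined. The information on location and scale can be arbitrarily small, whereas the information on shape always exceeds that of $\alpha_*$ Gaussian snapshots. A Gaussian CRB for shape parameters, computed with unknown scale, therefore becomes a sharp worst-case bound over the left-spherical class when $T$ is replaced by $\alpha_*$. We have shown that this bound is attained for a known mean and an unstructured shape. Uniform attainment with an unknown mean, or with $M$ growing with $K$, is not addressed here.

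\end{document}
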